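# Adaptive multilevel trust-region methods for the control of evolution equations that may blow up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the global convergence theorem of Ulbrich and Ziems for adaptive multilevel trust-region methods to state equations that are solvable only for an unknown subset of the admissible controls. We assume continuously differentiable data, an objective bounded below, at most one state per control, an invertible linearized state equation, and pointwise convergent solvers with residual control. We also use a coercive auxiliary functional with bounded derivative, which always exists for Hilbert state spaces. The modified algorithm adds a vanishing multiple of this functional to the objective and can withdraw accepted steps. If one solvable control recurs among its starting points, it drives the residual of the optimality system to zero along a computable subsequence. Global solvability, bounded iterates, Hölder continuous derivatives and uniformly convergent discretizations are not required. If the iterates are bounded and the hypotheses hold uniformly on bounded sets, the whole sequence of residuals tends to zero. For Tikhonov-regularized velocity tracking with the three-dimensional Navier–Stokes equations, we verify all hypotheses for a fully discrete scheme, provided that one admissible control has a strong solution.

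**Mathematics Subject Classification:** 49M37, 49M25, 90C48, 76D55

**Keywords:** Optimal control, adaptive refinement, trust-region methods, blow-up, Navier–Stokes equations

## 1. Introduction

This paper develops an adaptive multilevel trust-region method for the problem

$$\min_{y\in Y,\,u\in U} f(y,u)\qquad\text{s.t.}\qquad C(y,u)=0,\quad u\in U_{\rm ad},\tag{1}$$

when the time-dependent state equation need not have a solution for every admissible control. Here $U$ is a Hilbert space, $U_{\rm ad}\subset U$ is nonempty, closed and convex, $Y$ and $V$ are reflexive Banach spaces, and $C$ takes values in $V^*$. With the Lagrangian $l=f+\langle\lambda,C\rangle$, the residual of the optimality system is

$$\mathcal R(y,u,\lambda)=\|C(y,u)\|_{V^*}+\|l_y(y,u,\lambda)\|_{Y^*}+\big\|u-P_{U_{\rm ad}}\big(u-\nabla_ul(y,u,\lambda)\big)\big\|_U.\tag{2}$$

Ulbrich and Ziems [20, Thm. 4.5, Cor. 4.6] proved that their method achieves $\liminf\mathcal R=0$. They assume a solution operator on all of $U_{\rm ad}$, bounded iterates and Hölder continuous derivatives. Their discrete solution operators and the derivatives of these operators must converge uniformly on bounded sets.

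Our model problem is the control of the three-dimensional Navier–Stokes equations by a body force. According to recent constructions, even a smooth force can produce a singularity in finite time; see [6], [17] and the references there. We use this only as motivation. For such an equation a trial control may have no state, and a small residual does not rule this out.

Later adaptive trust-region methods keep the assumption of global solvability. Building on [16], Garreis and M. Ulbrich [14] prove a $\liminf$ result for a reduced objective that is continuously differentiable near $U_{\rm ad}$, with a uniform remainder on level sets. Baraldi and Kouri [2], [3] assume a Lipschitz gradient near the admissible set. They also obtain limit-type results and allow a nonsmooth term, which we do not treat. The finite element realization [1] assumes a state for every control and a uniform inf-sup condition. The SQP methods [22], [23] assume uniform bounds along the iterates.

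For equations with blow-up, existence and optimality conditions are usually obtained by putting a sufficiently strong norm of the state into the objective [7], [13], [18], [21]. Augmented Lagrangian methods produce asymptotic KKT sequences without a solution operator [4], [15]. They work with infinite-dimensional subproblems and do not ensure that the computed controls have states. To our knowledge, convergence of an adaptive method built on state and adjoint solvers has not been proved in the generality considered here.

We obtain the following results for a modification of the algorithm in [20].

1. Under pointwise hypotheses (Assumption 4.1), $\mathcal R\to0$ along an explicit subsequence (Theorem 4.5). These hypotheses follow from those of [20] and contain none of the global or uniform requirements listed above. Example 2.2 shows that some modification of the algorithm is necessary.
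2. If the iterates are bounded and the uniform Assumption 2.4 holds, then $\lim\mathcal R=0$ (Theorem 4.6). This covers the setting of [20] when $C_y^{-1}$ is bounded.
3. For three-dimensional velocity tracking with a Tikhonov term, feasibility of the problem suffices (Theorem 5.3). With suitable tolerances, $\mathcal R\to0$ along a sequence of exact strong solutions. Moreover, either the iterates are relatively compact and all accumulation points are KKT points, or the controls accumulate weakly at a control without a strong solution.

Several ingredients are known. Perturbing the objective by a function of small slope is the idea of Ekeland's principle [12]. Null sequences that absorb unknown estimator constants come from [16]. The summation of step lengths and the passage from $\liminf$ to $\lim$ are classical trust-region arguments [9]. The additional mechanism here is a rule for withdrawing steps, which allows all estimates in the proof of Theorem 4.5 to be made near a single limit point.

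Section 2 states the assumptions, Section 3 the algorithm, and Section 4 the convergence theory. Section 5 treats the Navier–Stokes equations.

*Notations.* We write $x=(y,u)$ and $\|x\|=\|y\|_Y+\|u\|_U$, and omit norm subscripts that are clear. The projection onto a closed convex set $M\subset U$ is $P_M$, and $\nabla_u$ denotes a Riesz representative in $U$. A map $G$ is $C^1$ on a convex set $D\subset Y\times U$ if there is a norm-continuous operator-valued map $G'$ on $D$ with $G(x')-G(x)=\int_0^1G'(x+t(x'-x))(x'-x)\,dt$ for all $x,x'\in D$.

## 2. Optimality conditions and discretization

**Assumption 2.1.** *There is a convex set $D_Y\subset Y$ such that the following holds on $D=D_Y\times U_{\rm ad}$.*

- **A1** *$f$ and $C$ are $C^1$ on $D$, and $f\ge f_{\rm low}$ on $D$.*
- **A2** *$C_y(x)$ has a bounded inverse for each $x\in D$. For each $u\in U_{\rm ad}$ there is at most one $y\in D_Y$ with $C(y,u)=0$.*
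- **A3** *There is a $C^1$ function $\psi:D\to[0,\infty)$ with $\|\psi'\|\le c_\psi$ such that every sequence in $D$ along which $f+\psi$ is bounded and $C\to0$ is bounded.*

If $Y$ is a Hilbert space, then $\psi=(1+\|y\|^2+\|u\|^2)^{1/2}$ satisfies A3. If $D$ is bounded, one can take $\psi=0$.

Let $\mathcal O\subset U_{\rm ad}$ be the set of controls that have a state in $D_Y$, and denote this state by $S(u)$. The algorithm has no knowledge of $\mathcal O$.

### 2.1. Optimality conditions

A zero of $\mathcal R$ is called a KKT point. Small values of $\mathcal R$ are meaningful even if no KKT point exists. For instance, let $U_{\rm ad}=U$ and $C(x)=0$. Then $|f'(x)\xi|\le\mathcal R(x,\lambda)\|\xi\|$ for every $\xi\in\ker C'(x)$, so $\mathcal R$ bounds the slope of $f$ on the feasible set.

**Example 2.2.** Let $Y=D_Y=H^1(0,1)$, let $V^*=L^2(0,1)\times\mathbb R$ carry the sum norm, and set

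$$U_{\rm ad}=[0,2],\qquad f(y,u)=2-u,\qquad C(y,u)=(y'-y^2,\ y(0)-u).$$

Assumption 2.1 holds, $\mathcal O=[0,1)$, and $S(u)(t)=u/(1-ut)$.

Given $(y,u)\in D$, put $\rho=\|C(y,u)\|$ and $w(t)=u-\rho+\int_0^ty^2$. Then $y\ge w$. If $u-\rho\ge1$, then $w\ge1$ and $w'\ge w^2$, which gives the contradiction $1/w(1)\le0$. Hence $u<1+\rho$. The adjoint equation $l_y=0$ has only the solution $\lambda=0$, and

$$\mathcal R(y,u,0)=\rho+\min\{1,2-u\}\ge1\qquad\text{for all }(y,u)\in D.$$

Thus no method whose multiplier solves the unperturbed adjoint equation, or a linear discretization of it, can achieve $\liminf\mathcal R=0$. Note also that the control $1\notin\mathcal O$ has the approximate states $S(1-\rho)$ with arbitrarily small residual $\rho$.

### 2.2. Discretized problem

The discretization enters through a state routine, an adjoint routine and discrete admissible sets. A typical state routine solves, estimates and refines until either the estimator is at most $\tau$ or the norm of the discrete state exceeds a cutoff $B$. The routines may keep their meshes from one call to the next.

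A *sequence of calls* means calls $\mathrm{STATE}(u_j,\tau_j,B_j)$ taken from one run of the algorithm, with $\tau_j\to0$ and $B_j\to\infty$. Their outputs are denoted by $y_j$.

**Assumption 2.3.** *There are constants $c_y,c_\lambda$, possibly unknown, such that the following holds.*

- **D1** *$\mathrm{STATE}(u,\tau,B)$ terminates. It either fails or returns $y\in D_Y$ with $\|y\|\le B$ and $\|C(y,u)\|\le c_y\tau$. In a sequence of calls with $u_j\to u\in\mathcal O$, all but finitely many succeed, and $y_j\to S(u)$.*
- **D2** *If a sequence of successful calls has $u_j\to u$ and bounded $y_j$, then $u\in\mathcal O$.*
- **D3** *For a computed pair $x$ and $\mu,\sigma>0$, the routine $\mathrm{ADJ}(x,\mu,\sigma)$ terminates and returns $\lambda\in V$ with $\|l_y(x,\lambda)+\mu\psi_y(x)\|\le c_\lambda\sigma$.*
- **D4** *The sets $U^h_{\rm ad}\subset U_{\rm ad}$ are closed and convex and increase under refinement. For $v\in U$ and $\sigma>0$, finitely many refinements yield $\|P_{U^h_{\rm ad}}v-P_{U_{\rm ad}}v\|\le\sigma$.*

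The following uniform conditions are not needed for Theorem 4.5.

**Assumption 2.4.**

- **U1** *On bounded subsets of $D$, the maps $f'$ and $C'$ are uniformly continuous and $C_y^{-1}$ is bounded.*
- **U2** *Consider two sequences of calls, at $u_j$ and $u_j'$, with $u_j-u_j'\to0$. If the former succeed and $(y_j,u_j)$ is bounded, then all but finitely many of the latter succeed, and $y_j-y_j'\to0$.*

**Proposition 2.5.** *Let Assumptions 2.1 and 2.3 of [20] hold with bounded $D_U$ and $D_Y$, as required by Assumption 4.1 there. As in [20], let every infinite chain of refinements satisfy $h\searrow0$. Then A1–A3, D1–D4 and U2 hold with $\psi=0$ and $\mathcal O=U_{\rm ad}$. If $C_y^{-1}$ is bounded on $D$, a bound used in the proof of [20, Prop. 2.2], then U1 holds too.*

*Proof.* A1–A3, D2 and the assertion on U1 are immediate; $f$ is bounded because $f'$ is bounded on the bounded convex set $D$. D4 holds because the discrete admissible sets are nested with dense union.

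Let both routines refine until the estimator meets the tolerance, and let STATE fail if its result has norm greater than $B$. Termination and the residual bounds follow from [20, D4], or from [20, D4′ and (22)]. Since $D_Y$ is bounded, calls with large $B$ succeed.

If the run refines infinitely often, [20, D3] gives $y_j-S(u_j)\to0$ for every sequence of calls. Then D1 and U2 follow because $S$ is Lipschitz on $D_U$ by [20, Prop. 2.2]. Otherwise $y_j=S^h(u_j)$ for large $j$, with a fixed discrete solution operator that is Lipschitz by [20, D1]. This gives U2. For $u_j\to u$ it also gives $y_j\to S^h(u)$ and $C(S^h(u),u)=0$. Hence $S^h(u)=S(u)$, which proves D1. □

## 3. An adaptive multilevel trust-region algorithm

### 3.1. Main components

**3.1.1. Basic concept.** We decrease

$$F_\mu=f+\mu\psi,\qquad 0<\mu\le1.$$

For fixed $\mu$, an upper bound on $F_\mu$ bounds both $f$ and $\psi$. By A3,

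$$\sup_jF_\mu(x_j)<\infty\ \text{ and }\ C(x_j)\to0\quad\Longrightarrow\quad(x_j)\text{ is bounded}.\tag{3}$$

At the same time $\|F_\mu'-f'\|\le c_\psi\mu$, however large the state is. Given $x_k$, $\mu_k$ and $\lambda_k$, we set

$$g_k=\nabla_ul(x_k,\lambda_k)+\mu_k\nabla_u\psi(x_k),\qquad\chi_k=\|u_k-P_{U^h_{\rm ad}}(u_k-g_k)\|.\tag{4}$$

The weight $\mu_k$ is halved when $\chi_k\le\mu_k$.

**3.1.2. Sufficient decrease condition.** With a Hessian approximation $\hat H_k\in L(U,U)$, let

$$\mathrm{pred}_k=-(g_k,s_k)-\tfrac12(s_k,\hat H_ks_k).$$

For a fixed $\kappa_c>0$ we require

$$u_k+s_k\in U^h_{\rm ad},\qquad\|s_k\|\le\Delta_k,\qquad\mathrm{pred}_k\ge\kappa_c\chi_k\min\{\chi_k,\Delta_k\}.\tag{5}$$

**3.1.3. Refinement criteria.** Let $r_k\in(0,1]$ tend to zero, arbitrarily slowly. With $\tau_{-1}=1$, the tolerances are

$$\tau_k=\min\big\{\tau_{k-1},\ r_k\mu_k\min\{\mu_k,\Delta_k\}\big\},\qquad\sigma_k=r_k\mu_k.\tag{6}$$

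A step is computed only if $\chi_k>\mu_k$. In that case

$$\tau_k\le r_k\,\mathrm{pred}_k/\kappa_c.\tag{7}$$

**3.1.4. Acceptance and withdrawal of steps.** An accepted control may turn out to have no state. We therefore keep a list of *records* $(v,\Gamma,\Delta)$, each consisting of a control, a ceiling for its objective value, and a radius. Only the last record is evaluated. It is deleted if the solver fails or the computed value exceeds the ceiling. To *shrink* a record means to replace its radius $\Delta$ by a number in $[\alpha_0\Delta,\alpha_1\Delta]$.

### 3.2. Statement of the algorithm

**Algorithm 3.1.**

**S0** Choose $\varepsilon_{\rm tol}\ge0$, $0<\alpha_0\le\alpha_1<1$, $0<\eta_0<\eta_1<1$, $\mu_0\in(0,1]$ and $\Delta_{\rm init}>0$. Choose $r_k$ as above, cutoffs $B_k\to\infty$, starting controls $\hat u_m\in U_{\rm ad}$ and numbers $b_m\to\infty$. Start with the empty list.

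For $k=0,1,2,\dots$ do the following, with $\mu_{k+1}=\mu_k$ unless S4 changes it.

**S1** If the list is empty, take the next unused $m$, refine until $\hat u_m\in U^h_{\rm ad}$, and insert $(\hat u_m,b_m,\Delta_{\rm init})$. Let $(u_k,\Gamma_k,\Delta_k)$ be the last record, and define $\tau_k,\sigma_k$ by (6).

**S2** Call $\mathrm{STATE}(u_k,\tau_k,B_k)$ and, on success, set $x_k=(y_k,u_k)$. If the call fails or $F_{\mu_k}(x_k)>\Gamma_k$, delete the last record, shrink its predecessor if there is one, and end the iteration.

**S3** Compute $\lambda_k=\mathrm{ADJ}(x_k,\mu_k,\sigma_k)$ and $g_k$. Refine the control set until the inequality in D4 holds for $v=u_k-g_k$ and $\sigma=\sigma_k$. Compute $\chi_k$.

**S4** If $\chi_k\le\mu_k\le\varepsilon_{\rm tol}$, stop. Otherwise, if $\chi_k\le\mu_k$, set $\mu_{k+1}=\mu_k/2$ and end the iteration.

**S5** Compute $s_k$ satisfying (5). Call $\mathrm{STATE}(u_k+s_k,\tau_k,B_k)$ and, on success, denote the resulting pair by $x_k^+$.

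**S6** If the call succeeds and $F_{\mu_k}(x_k)-F_{\mu_k}(x_k^+)\ge\eta_1\mathrm{pred}_k$, accept the step and append $(u_k+s_k,\ \Gamma_k-\eta_0\mathrm{pred}_k,\ \Delta)$ with some $\Delta\ge\Delta_k$. Otherwise shrink the last record.

## 4. Convergence analysis

**Assumption 4.1.** *Assumptions 2.1 and 2.3 hold. There is $M_H\ge1$ with $\|\hat H_k\|\le M_H$ for all $k$, and $\kappa_c\le1/(2M_H)$. Each $\hat u_m$ belongs to $U^h_{\rm ad}$ after finitely many refinements, and some $\hat u\in\mathcal O$ occurs infinitely often in $(\hat u_m)$.*

If a discrete control in $\mathcal O$ is known, the sequence $(\hat u_m)$ can be constant. If $\mathcal O$ is only known to be nonempty and relatively open, it suffices to visit each point of a countable dense set of discrete controls infinitely often.

An iteration is *regular* if it reaches S3. A record is *permanent* if it is never deleted. A step is *lasting* if it is accepted and its record is permanent.

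In an infinite run, a step that is not lasting causes exactly one shrinking of the record from which it was taken, and this happens before that record is used again. Records are shrunk for no other reason.

### 4.1. Well definedness

**Lemma 4.2.** *Let Assumption 4.1 hold. Then every iteration can be completed, and the list becomes empty only finitely often. In every regular iteration, $\mathcal R_k=\mathcal R(x_k,\lambda_k)$ satisfies*

$$|\mathcal R_k-\chi_k|\le c_*\mu_k,\qquad c_*=1+c_y+c_\lambda+2c_\psi.\tag{8}$$

*Proof.* All refinement loops terminate by assumption. Since $u_k\in U^h_{\rm ad}$, the direction $d=P_{U^h_{\rm ad}}(u_k-g_k)-u_k$ satisfies $(g_k,d)\le-\chi_k^2$. For $t=\min\{1,\Delta_k/\chi_k\}/M_H$, the step $td$ gives $\mathrm{pred}_k\ge t\chi_k^2/2$ and hence satisfies (5).

If the list became empty infinitely often, then infinitely many first records with control $\hat u$ and ceilings $b_m\to\infty$ would be deleted. By D1, the calls in the deleting iterations eventually succeed, and their outputs converge to $S(\hat u)$. The values $F_{\mu_k}\le f+\psi$ are therefore bounded and eventually lie below the ceilings. This is a contradiction.

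The first two terms of $\mathcal R_k$ are at most $c_y\mu_k$ and $(c_\lambda+c_\psi)\mu_k$. Since projections are nonexpansive, the third differs from $\chi_k$ by at most $c_\psi\mu_k+\sigma_k$. This gives (8). □

### 4.2. Acceptance of steps

We compare approximate states directly, without using a reduced objective.

**Lemma 4.3.** *Let Assumption 2.1 hold. For $x_j,x_j'\in D$, put $d_j=u_j'-u_j$ and $\rho_j=\|C(x_j)\|+\|C(x_j')\|$.*

(a) *Suppose that both sequences converge to the same point of $D$, or that U1 holds, $(x_j)$ is bounded and $x_j'-x_j\to0$. Then $\|x_j'-x_j\|=O(\|d_j\|+\rho_j)$.*

(b) *Suppose that both sequences converge to the same point of $D$. Fix $\mu$, let $l_y(x_j,\lambda_j)+\mu\psi_y(x_j)\to0$, and define $g_j$ as in (4). Then*

$$F_\mu(x_j')-F_\mu(x_j)=(g_j,d_j)+o(\|d_j\|)+O(\rho_j).$$

*Proof.* Put $e_j=x_j'-x_j$. In both cases of (a), the operators $C_y(x_j)^{-1}$ and $C_u(x_j)$ are uniformly bounded, and

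$$C(x_j')-C(x_j)=C_y(x_j)(y_j'-y_j)+C_u(x_j)d_j+o(\|e_j\|).$$

Solving for $y_j'-y_j$ and absorbing the remainder proves (a).

In (b), the multipliers are bounded because the inverses are. The function $G_j=F_\mu+\langle\lambda_j,C\rangle$ therefore satisfies

$$G_j(x_j')-G_j(x_j)=G_j'(x_j)e_j+o(\|e_j\|)=(g_j,d_j)+o(\|e_j\|).$$

Now use (a) and $\langle\lambda_j,C(x_j')-C(x_j)\rangle=O(\rho_j)$. □

**Lemma 4.4.** *Let Assumption 4.1 hold, and suppose that $\mu_k=\mu$ for all large $k$. Let $\mathcal K$ be an infinite set of iterations that reach S5, along which $u_k\to\bar u\in\mathcal O$ and $\Delta_k\to0$. Then $s_k$ is lasting for all large $k\in\mathcal K$.*

*Proof.* Let $\bar x=(S(\bar u),\bar u)$. By D1, the trial calls eventually succeed, and $x_k,x_k^+\to\bar x$ along $\mathcal K$. For large $k\in\mathcal K$ we have $\mathrm{pred}_k\ge\kappa_c\mu\Delta_k$. Lemma 4.3(b), inequality (7) and the bound on $\hat H_k$ give

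$$F_\mu(x_k^+)-F_\mu(x_k)=(g_k,s_k)+o(\Delta_k)+O(\tau_k)=-(1+o(1))\,\mathrm{pred}_k.\tag{9}$$

So the step is eventually accepted.

Suppose that for infinitely many $k\in\mathcal K$ its record is deleted in an iteration $j(k)>k$. The control in that iteration is $u_k+s_k$, which tends to $\bar u$. By D1 the call eventually succeeds, and $x_{j(k)}\to\bar x$. Since $\tau_{j(k)}\le\tau_k$, formula (9) also holds with $x_{j(k)}$ in place of $x_k^+$. Using $F_\mu(x_k)\le\Gamma_k$, we obtain

$$F_\mu(x_{j(k)})\le\Gamma_k-(1+o(1))\,\mathrm{pred}_k\le\Gamma_k-\eta_0\mathrm{pred}_k=\Gamma_{j(k)}$$

for large $k$. Hence the record is not deleted in iteration $j(k)$, a contradiction. □

### 4.3. Global convergence results

**Theorem 4.5.** *Let Assumption 4.1 hold. If $\varepsilon_{\rm tol}>0$, Algorithm 3.1 stops after finitely many iterations with $\mathcal R_k\le(1+c_*)\varepsilon_{\rm tol}$. If $\varepsilon_{\rm tol}=0$, the set $\mathcal K_*$ of iterations in which $\mu_k$ is halved is infinite, and*

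$$\mathcal R(y_k,u_k,\lambda_k)\le(1+c_*)\mu_k\to0\qquad(k\in\mathcal K_*).\tag{10}$$

*Along any subsequence of $\mathcal K_*$ with convergent controls and bounded states, $(y_k,u_k,\lambda_k)$ converges to a KKT point.*

*Proof.* Suppose that the run is infinite and $\mu_k=\mu$ for all large $k$. Then every sufficiently late regular iteration reaches S5. By Lemma 4.2 there is a permanent record. Since only the last record can be deleted, the permanent records form an initial segment of the list. We distinguish two cases.

*Case 1: there are finitely many permanent records.* Let $v$ be the control of the last one. Every record appended after it is eventually deleted. It is therefore the last record in an infinite set $\mathcal K$ of iterations, and all of these are regular.

No step taken in $\mathcal K$ is lasting. The record is thus shrunk infinitely often, and $\Delta_k\to0$ along $\mathcal K$. Its ceiling is fixed, so $(y_k)_{k\in\mathcal K}$ is bounded by (3), and D2 gives $v\in\mathcal O$. Lemma 4.4 now yields a lasting step in $\mathcal K$, a contradiction.

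*Case 2: there are infinitely many permanent records.* Denote their controls by $v_0,v_1,\dots$, and let $k_n$ be the iteration that appends the record of $v_{n+1}$. Then

$$u_{k_n}=v_n,\qquad\Gamma_{k_{n+1}}=\Gamma_{k_n}-\eta_0\mathrm{pred}_{k_n},\qquad\Gamma_{k_n}\ge F_{\mu_{k_n}}(x_{k_n})\ge f_{\rm low}.$$

Thus $\sum_n\mathrm{pred}_{k_n}<\infty$. Since $\mathrm{pred}_{k_n}\ge\kappa_c\mu\min\{\mu,\Delta_{k_n}\}$, also $\sum_n\Delta_{k_n}<\infty$. Hence $v_n$ converges to some $\bar u\in U_{\rm ad}$. The ceilings decrease, so (3) and D2 give $\bar u\in\mathcal O$.

Since $\Delta_{k_n}\to0$, we have $\Delta_{k_n}<\Delta_{k_{n-1}}$ for infinitely many $n$. The record of $v_n$ was created with radius at least $\Delta_{k_{n-1}}$, so for these $n$ it has been shrunk. Let $j_n$ be the iteration whose step caused its last shrinking. Then

$$j_n>k_{n-1},\qquad u_{j_n}=v_n\to\bar u,\qquad\Delta_{j_n}\le\Delta_{k_n}/\alpha_0\to0,$$

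and $s_{j_n}$ is not lasting. This contradicts Lemma 4.4.

Consequently $\mu_k$ is halved infinitely often in every infinite run. Together with S4 and (8), this proves finite termination for $\varepsilon_{\rm tol}>0$ and (10) for $\varepsilon_{\rm tol}=0$.

For a subsequence as in the last assertion, D2 and D1 give $x_k\to\bar x=(S(\bar u),\bar u)$. Since $l_y(x_k,\lambda_k)\to0$, we get $\lambda_k\to-C_y(\bar x)^{-*}f_y(\bar x)$. The limit is a KKT point by continuity of $\mathcal R$. □

In Example 2.2, let STATE return $S(u)$ if it exists and has norm at most $B$, and fail otherwise. Let ADJ solve exactly, and take $U^h_{\rm ad}=U_{\rm ad}$ and $\hat u_m=0$. Then Theorem 4.5 applies. Since there is no KKT point, $u_k\to1$ along $\mathcal K_*$, so these iterates form a minimizing sequence.

**Theorem 4.6.** *Let Assumptions 4.1 and 2.4 hold, and let $\varepsilon_{\rm tol}=0$. Suppose that the pairs $x_k$ of the regular iterations and the accepted pairs $x_k^+$ form a bounded set. Then only finitely many records are deleted, and*

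$$\lim_{k\to\infty}\mathcal R(y_k,u_k,\lambda_k)=0.$$

*The boundedness hypothesis holds whenever A3 is also valid with the function $\psi=0$.*

*Proof.* Suppose that infinitely many records are deleted. By Lemma 4.2, infinitely many of them are appended in S6 of some iteration $k$ and deleted in an iteration $j(k)>k$. By U2, the call in iteration $j(k)$ eventually succeeds, and $x_{j(k)}-x_k^+\to0$. The two controls coincide, so Lemma 4.3(a) gives $\|x_{j(k)}-x_k^+\|=O(\tau_k)$.

The functions $F_\mu$, $\mu\le1$, are uniformly Lipschitz on bounded subsets of $D$. With $\psi\ge0$ and (7) we obtain, for large $k$,

$$F_{\mu_{j(k)}}(x_{j(k)})\le F_{\mu_k}(x_k^+)+O(\tau_k)\le\Gamma_k-\big(\eta_1-O(r_k)\big)\mathrm{pred}_k\le\Gamma_{j(k)}.$$

This contradicts the deletion.

Hence all late iterations are regular. From then on, each accepted step lowers $\Gamma_k$ by $\eta_0\mathrm{pred}_k$, and the other iterations change neither $\Gamma_k$ nor $u_k$. Since $\Gamma_k\ge f_{\rm low}$,

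$$\sum_{k\ \text{accepted}}\mathrm{pred}_k<\infty.\tag{11}$$

Suppose that $\chi_{k_i}>2\epsilon>0$ for a sequence $k_i\to\infty$. By Theorem 4.5 there is a first index $m_i>k_i$ with $\chi_{m_i}\le\epsilon$. Accepted steps with $k_i\le k<m_i$ satisfy $\mathrm{pred}_k\ge\kappa_c\epsilon\min\{\epsilon,\Delta_k\}$. Thus (11) implies $u_{m_i}-u_{k_i}\to0$, and U2 gives $x_{m_i}-x_{k_i}\to0$.

Because $\mu_k\to0$, the first two terms of $\mathcal R_k$ tend to zero, and

$$\lambda_k+C_y(x_k)^{-*}f_y(x_k)\to0.$$

By U1, the map $C_y^{-*}f_y$ is bounded and uniformly continuous on bounded sets. It follows that $\lambda_{m_i}-\lambda_{k_i}\to0$ and then that $\mathcal R_{m_i}-\mathcal R_{k_i}\to0$. By (8), $\chi_{m_i}-\chi_{k_i}\to0$, a contradiction. So $\chi_k\to0$ and $\mathcal R_k\to0$.

Finally, all ceilings are bounded above by Lemma 4.2. Thus $f$ is bounded along the pairs in question, and their state residuals tend to zero. This proves the last assertion. □

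**Corollary 4.7.** *In the setting of Proposition 2.5, let $C_y^{-1}$ be bounded on $D$, and let $\hat H_k$ and $\kappa_c$ be as in Assumption 4.1. Then Algorithm 3.1 with $\psi=0$, $\varepsilon_{\rm tol}=0$ and a fixed discrete starting control satisfies $\lim_{k\to\infty}\mathcal R_k=0$.*

*Proof.* Combine Proposition 2.5 and Theorem 4.6. □

## 5. A Navier–Stokes control problem in three dimensions

### 5.1. The problem

Let $\Omega$ be the three-dimensional torus with mean-free fields, or a smooth bounded domain in $\mathbb R^3$ with no-slip conditions. Let $H$ be the usual space of solenoidal $L^2$ fields, $\mathbb P$ the projection onto $H$, and $A$ the Stokes operator multiplied by the viscosity. Set $W=D(A^{1/2})$ with $\|v\|_W=\|A^{1/2}v\|_H$, and

$$Z=L^2(0,T;H),\qquad Y=D_Y=H^1(0,T;H)\cap L^2(0,T;D(A)),\qquad V=V^*=Z\times W.$$

Define

$$N(a,b)=\mathbb P(a\cdot\nabla)b,\qquad K(a,b)=(N(a,b),0),\qquad Ly=(y_t+Ay,\ y(0)),$$

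and let $\Lambda(y)=\int_0^T\|y\|_W^4\,dt$. Let $U$ be separable, $E\in L(U,Z)$, $y_0\in W$, $y_d\in Z$, $\alpha>0$ and $\beta\ge0$. We consider (1) with

$$f(y,u)=\tfrac12\|y-y_d\|_Z^2+\tfrac\alpha2\|u\|_U^2+\beta\Lambda(y),\qquad C(y,u)=Ly+K(y,y)-(Eu,y_0).\tag{12}$$

The case $\beta=0$ is the standard tracking problem. The set $\mathcal O$ consists of the admissible controls with a strong solution on $[0,T]$.

We use the following standard facts [10]. The space $Y$ embeds continuously into $C([0,T];W)$, the map $L:Y\to V$ is an isomorphism, and $(N(a,b),b)_H=0$. The Sobolev and Agmon inequalities give

$$\|N(a,z)\|_H+\|N(z,a)\|_H\le c\|a\|_W\|z\|_W^{1/2}\|Az\|_H^{1/2}.\tag{13}$$

By [19, Cor. 4], $Y$ embeds compactly into $C([0,T];L^4)$ and into $L^2(0,T;W^{1,4})$. Moreover,

$$\|N(a,b)\|_Z\le c\|a\|_{L^\infty(L^4)}\|b\|_{L^2(W^{1,4})}.\tag{14}$$

Hence $K$ maps bounded sets to relatively compact sets. If $a_j\rightharpoonup a$ in $Y$, then $K(a_j,a_j)$, $K(a_j,\cdot)$ and $K(\cdot,a_j)$ converge in norm to the corresponding expressions in $a$. In particular, $C$ is weakly sequentially continuous.

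### 5.2. Verification of Assumption 2.1

Take $\psi=(1+\Lambda(y))^{1/4}$. Hölder's inequality gives $|\psi_yz|\le\Lambda(z)^{1/4}\le c\|z\|_Y$. Since $f\ge0$ and $C$ are continuous polynomials, A1 holds, and their derivatives are Lipschitz on bounded sets.

**Lemma 5.1.** *For $a,b,z\in Y$,*

$$\|z\|_Y\le c\,e^{c(\Lambda(a)+\Lambda(b))}\,\|Lz+K(a,z)+K(z,b)\|_V.\tag{15}$$

*Proof.* Let $\phi=z_t+Az+N(a,z)+N(z,b)$. Testing with $Az$ and using (13) and Young's inequality yields

$$\tfrac{d}{dt}\|z\|_W^2+\|Az\|_H^2\le c\|\phi\|_H^2+c\big(\|a\|_W^4+\|b\|_W^4\big)\|z\|_W^2.$$

Gronwall's lemma bounds $\|z\|_{C(W)}$ and $\|Az\|_Z$ as required. The bound on $z_t$ follows from the equation and

$$\|N(a,z)+N(z,b)\|_Z^2\le c\big(\Lambda(a)+\Lambda(b)\big)^{1/2}\|z\|_{C(W)}\|Az\|_Z.\qquad\square$$

Taking $z=a=y$ and $b=0$ proves A3, because $\alpha>0$. If $\beta>0$, the same argument proves A3 with $\psi=0$.

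Taking $a=y$, $b=y'$ and $z=y-y'$ gives

$$\|y-y'\|_Y\le c\,e^{c(\Lambda(y)+\Lambda(y'))}\|C(y,u)-C(y',u)\|_V,\tag{16}$$

and hence uniqueness of states. The operator $C_y$ is a compact perturbation of $L$ and is injective by (15). It is therefore invertible, with

$$\|C_y(y,u)^{-1}\|\le\kappa(B):=ce^{cB^4}\qquad\text{for }\|y\|_Y\le B.$$

This proves A2 and U1.

We also need a standard contraction argument. Let $G(z)=G_0+G_1z+G_2(z,z)$, with $G_1$ linear and $G_2$ bounded and bilinear. Then

$$\|G_1^{-1}\|\le\kappa,\quad4\kappa^2\|G_2\|\|G_0\|<1\quad\Longrightarrow\quad G\text{ has a zero with }\|z\|\le2\kappa\|G_0\|.\tag{17}$$

Indeed, $z\mapsto-G_1^{-1}(G_0+G_2(z,z))$ is a contraction of that ball into itself. For $G(z)=C(y+z,u)$ with $u\in U_{\rm ad}$ and $\|y\|_Y\le B$, we obtain

$$4\kappa(B)^2\|K\|\|C(y,u)\|<1\quad\Longrightarrow\quad u\in\mathcal O,\quad\|y-S(u)\|_Y\le2\kappa(B)\|C(y,u)\|.\tag{18}$$

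This is a version of the a posteriori existence tests in [8], [11]. It also shows that $\mathcal O$ is relatively open in $U_{\rm ad}$.

### 5.3. Verification of Assumptions 2.3 and 2.4

Let $H_n$ be the span of the first $n$ eigenfunctions of $A$, let $\omega_n$ be the $n$th eigenvalue, and let $\Pi_n$ be the orthogonal projection onto $H_n$. Choose nested uniform time grids of width $\delta_n$ with $\omega_n\delta_n\to0$. Let $Y_n$ consist of the continuous, piecewise linear, $H_n$-valued functions. On each time interval, $a^-$ denotes the value of $a$ at the left endpoint and $\bar a$ its mean.

We use the linearly implicit midpoint scheme

$$y\in Y_n,\qquad y_t+A\bar y+\Pi_nN(y^-,\bar y)=\Pi_n\overline{Eu},\qquad y(0)=\Pi_ny_0.\tag{19}$$

On each interval this is a linear system for $\bar y$ with the coercive operator $2\delta_n^{-1}I+A+\Pi_nN(y^-,\cdot)$. Thus (19) has a unique solution $S_n(u)$. Integrals and residual norms are taken to be evaluated exactly.

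The next proof follows the perturbation method of [5].

**Lemma 5.2.** (a) *If $u$ is fixed and $S_n(u)$ is bounded in $Y$, then $C(S_n(u),u)\to0$.*

(b) *If $u_j\rightharpoonup u\in\mathcal O$ and $n_j\to\infty$, then $S_{n_j}(u_j)$ is bounded in $Y$.*

*Proof.* For $(\phi,\phi_0)\in V$, let $z\in Y_n$ solve $z_t+A\bar z=\Pi_n\bar\phi$ with $z(0)=\Pi_n\phi_0$, and set $M_n(\phi,\phi_0)=Lz$. Testing with $z_t$ gives $\|z_t\|_Z\le\|(\phi,\phi_0)\|_V$. Also $\|A(z-\bar z)\|_Z\le\omega_n\delta_n\|z_t\|_Z$.

Hence $M_n$ differs in norm by at most $\omega_n\delta_n$ from the orthogonal projection $(\phi,\phi_0)\mapsto(\Pi_n\bar\phi,\Pi_n\phi_0)$. These projections converge pointwise to the identity. Consequently the $M_n$ are uniformly bounded, $M_n\to I$ uniformly on compact sets, and $M_{n_j}\xi_j\rightharpoonup\xi$ whenever $\xi_j\rightharpoonup\xi$.

Put $K_n(a,b)=M_n(N(a^-,\bar b),0)$. By the compact embeddings, $a^-\to a$ in $L^\infty(L^4)$ and $\bar b\to b$ in $L^2(W^{1,4})$, uniformly on the unit ball of $Y$. With (14) and the compactness of $K$, we obtain $\|K_n-K\|\to0$. For $y\in Y$, the scheme (19) is equivalent to

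$$Ly+K_n(y,y)=M_n(Eu,y_0).\tag{20}$$

Its solution satisfies $C(y,u)=(K-K_n)(y,y)+(M_n-I)(Eu,y_0)$, which proves (a).

For (b), let $y=S(u)$ and

$$a_j=y+L^{-1}\big(M_{n_j}(Eu_j,y_0)-(Eu,y_0)\big).$$

Then $a_j\rightharpoonup y$. The defect of $a_j$ in equation (20) for $(n_j,u_j)$ is $K_{n_j}(a_j,a_j)-K(y,y)$, which tends to zero. The linearization $L+K_{n_j}(a_j,\cdot)+K_{n_j}(\cdot,a_j)$ converges in norm to the invertible operator $C_y(y,u)$. By (17), equation (20) has a solution at distance $o(1)$ from $a_j$. By uniqueness, this solution is $S_{n_j}(u_j)$. □

*State routine.* Starting at a level $n\ge B$, compute $S_n(u)$. Fail if its norm exceeds $B$. Otherwise return it if $\|C(S_n(u),u)\|\le\tau$, and increase $n$ by one if not. The loop terminates by Lemma 5.2(a). D2 follows from the weak continuity of $C$.

For D1 and U2, consider a sequence of calls at $u_j$, with final levels $n_j$. Suppose that there are $\tilde y_j$ such that $(\tilde y_j,u_j)$ is bounded and $C(\tilde y_j,u_j)\to0$. Every subsequence has a further subsequence along which $(\tilde y_j,u_j)$ converges weakly to a feasible pair. Lemma 5.2(b) therefore shows that $S_{n_j}(u_j)$ is bounded. So the calls eventually succeed, and $y_j-\tilde y_j\to0$ by (16).

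D1 is the case $\tilde y_j=S(u)$. For U2, apply this to the second sequence of calls, with $\tilde y_j$ the outputs of the first.

*Adjoint routine.* The functional $f_y+\mu\psi_y$ is represented by some $\phi\in Z$, because $\Lambda'(y)$ is represented by $4\|y\|_W^2Ay$. For $p\in Y_T=\{p\in Y:p(T)=0\}$, set $\lambda=(p,A^{-1}p(0))$. Integration by parts shows that $l_y+\mu\psi_y$ is represented by $\phi+\mathcal Ap\in Z$, where

$$\mathcal Ap=-p_t+Ap-N(y,p)+\mathbb P\sum_{i=1}^3p_i\nabla y_i.$$

The operator $\mathcal A:Y_T\to Z$ is a compact perturbation of an isomorphism. It is injective because $C_y^*$ is, and hence it is surjective.

The routine minimizes $\|\phi+\mathcal Ap\|_Z$ over $Y_n\cap Y_T$ and increases $n$ until the minimum is at most $\sigma$. It terminates because these nested spaces have dense union in $Y_T$. Since $Z\hookrightarrow Y^*$, D3 holds.

*Controls.* Take increasing finite-dimensional closed convex subsets of $U_{\rm ad}$ with dense union. Then D4 holds. Let $(\hat u_m)$ visit each point of a countable dense subset of this union infinitely often. Since $\mathcal O$ is relatively open, the condition on $(\hat u_m)$ in Assumption 4.1 holds whenever $\mathcal O\ne\emptyset$.

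### 5.4. Convergence result

**Theorem 5.3.** *Suppose that some admissible control in (12) has a strong solution, as is the case if $y_0=0$ and $0\in U_{\rm ad}$. Run Algorithm 3.1 with the choices above, with $\varepsilon_{\rm tol}=0$, and with $\hat H_k,\kappa_c$ as in Assumption 4.1. Then (10) holds, and so do the following statements.*

(a) *If $r_k\le\exp(-B_k^5)$, then $u_k\in\mathcal O$ in all sufficiently late regular iterations, and $\|y_k-S(u_k)\|_Y\to0$ along them. Moreover, $\mathcal R(S(u_k),u_k,\lambda_k)\to0$ along $\mathcal K_*$.*

(b) *Suppose that $\beta>0$, or that every weak accumulation point of $(u_k)$ has a strong solution. Then all late iterations are regular and $\lim_k\mathcal R_k=0$. The triples $(y_k,u_k,\lambda_k)$ form a relatively compact subset of $Y\times U\times V$, and every accumulation point is a KKT point.*

*Proof.* Assumption 4.1 has been verified, so Theorem 4.5 applies.

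(a) We have $\|y_k\|\le B_k$ and $\|C(x_k)\|\le e^{-B_k^5}$. For large $k$, (18) gives $u_k\in\mathcal O$ and

$$\|y_k-S(u_k)\|\le2\kappa(B_k)e^{-B_k^5}\to0.$$

By D3, $\|\lambda_k\|\le c\kappa(B_k)B_k^3$. On the ball of radius $B_k+1$, the map $l_y(\cdot,u_k,\lambda_k)$ has Lipschitz constant at most $c(B_k^2+\|\lambda_k\|)$. Replacing $y_k$ by $S(u_k)$ thus changes $l_y$ by at most $c\kappa(B_k)^2B_k^3e^{-B_k^5}$, which tends to zero. It does not change $\nabla_ul$. The claim follows from (10).

(b) We first check the boundedness hypothesis of Theorem 4.6. For $\beta>0$ it holds because A3 is valid with $\psi=0$. In the other case, the current and accepted controls are bounded, because $\frac\alpha2\|u\|^2\le f$ and the ceilings are bounded above. If their states were unbounded, we could select controls converging weakly to an accumulation point of $(u_k)$, with states whose norms tend to infinity. This contradicts Lemma 5.2(b). Theorem 4.6 therefore applies.

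Take any subsequence, and pass to a further one with $x_k\rightharpoonup x^*=(S(u^*),u^*)$. Then $C_y(x_k)\to C_y(x^*)$ in norm. The functionals $f_y(x_k)$ are bounded in $Z$, which embeds compactly into $Y^*$. After another extraction, $\lambda_k$ therefore converges in $V$, and its first component $p_k$ converges in $Z$.

Put $e_k=\nabla_ul(x_k,\lambda_k)=\alpha u_k-E^*p_k$ and $w_k=P_{U_{\rm ad}}(u_k-e_k)$. Then $w_k-u_k\to0$, and the projection inequality gives

$$(e_k,w_k-u^*)\le(u_k-w_k,w_k-u^*)\to0.$$

On the other hand, $(e_k,w_k-u^*)=\alpha\|u_k-u^*\|^2+o(1)$. Hence $u_k\to u^*$, and D1 gives $y_k\to S(u^*)$. The limit triple is a KKT point by continuity of $\mathcal R$. □

## 6. Conclusions

The residual convergence proved in [20] can be obtained without a globally defined control-to-state map. Under Assumption 4.1, two changes to the method make this possible. A vanishing perturbation of bounded slope keeps the states bounded while its weight is fixed, and a list of ceilings lets the algorithm withdraw controls that do not survive refinement. For bounded iterates and under Assumption 2.4, only finitely many steps are withdrawn and the whole sequence of residuals tends to zero.

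The results apply to the three-dimensional tracking problem (12) whenever it is feasible, with no smallness condition. We have not proved convergence rates or tested the method numerically. When the states are unbounded, convergence to a KKT point cannot be asserted in general, since Example 2.2 has none.
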